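\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\Tr}{\mathop\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand\cin{c_\textrm{in}}
\newcommand\cout{c_\textrm{out}}

\begin{document}

\title{Graph spectra and the detectability threshold beyond leading order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate the transition at which the leading eigenvectors of the modularity
matrix begin to reflect the communities of a sparse block model, with a
relative error polynomially small in the number of vertices~$n$. The result
is proved for any fixed number $q$ of groups and for mean degree $d$ ranging
from just above the critical value $\ln n/(\ln4-1)$ to a small power of~$n$.
The transition falls at $\cin-\cout=q\sqrt{d+1+O(1/d)}$, strictly above the
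Kesten--Stigum point $q\sqrt d$. We also obtain the corresponding corrections
to the outlying eigenvalues and their eigenvectors. For two groups we show
that, between the two points, Bayesian inference finds a correlation with the
communities that the leading eigenvector misses. Spectral modularity
maximization is therefore optimal only to leading order in the degree.
\end{abstract}

\maketitle

Many networks divide into communities, sets of vertices linked more often to
one another than to the rest. A standard way to look for them is to compute
the leading eigenvectors of the modularity matrix, and it is natural to ask
how weak the communities can be before this method stops working.

Nadakuditi and Newman~\cite{NN12} answered this question for the stochastic
block model to leading order in the mean degree~$d$. They found that the
community eigenvalues leave the continuous band at the Kesten--Stigum point,
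which is also the threshold predicted for Bayesian inference~\cite{DKMZ11},
and concluded that the spectral method is optimal. They left the corrections
at smaller degree as an open problem. For two groups and fixed~$d$, the
Kesten--Stigum point has since been proved to be the true limit of
detection~\cite{MNS15,MNS18,Massoulie14}. The leading-order spectral
transition is also rigorous, for block models~\cite{HLY23} and for other
sparse or inhomogeneous matrices~\cite{DFW26,GHLZ26}. Less is known at the
next order. The edge of the band is known to lie at $(2+o(1))\sqrt d$ down to
logarithmic degree~\cite{BBK20,ADK21,TY21}, and its first correction has been
found when $d$ is at least a power of~$n$~\cite{LS18,HLY20}. For the
threshold itself, Kawamoto and Kabashima~\cite{KK15} used replica and
effective-medium approximations to predict that spectral methods fall short
of the Kesten--Stigum point in sparse networks. Their estimate for
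degree-normalized matrices agrees with the first correction found below.

In this paper we determine the threshold of the modularity matrix rigorously,
with an error smaller than any power of $1/d$ when $d$ is polylogarithmic
in~$n$. At the first subleading order the answer is simple: the formulas of
Ref.~\cite{NN12} hold with $d$ replaced by $d+1$. We then show that Bayesian
inference does not suffer this shift.

Assign each of $n$ vertices independently and uniformly to one of $q$ groups.
Join pairs independently, with probability $\cin/n$ within a group and
$\cout/n$ between groups. Put
\begin{equation}
d={\cin+(q-1)\cout\over q},\qquad \mu={\cin-\cout\over q},\qquad
\theta={\mu\over\sqrt d},
\end{equation}
so that the Kesten--Stigum point is $\mu^2=d$. Represent the group of vertex
$i$ by a corner $s_i\in\mathbb R^{q-1}$ of a regular simplex, with
$s_i\cdot s_j$ equal to $q-1$ within a group and $-1$ otherwise. The edge
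probabilities are then $p_{ij}=(d+\mu\,s_i\cdot s_j)/n$. Let $A$ be the
adjacency matrix and let $S$ have rows $s_i/\sqrt n$. The modularity matrix
$B_{ij}=A_{ij}-d/n$ satisfies
\begin{equation}
B+(\cin/n)I=\sqrt d\,H,\qquad H=X+\theta SS^T,
\label{eq:H}
\end{equation}
where $X_{ij}=(A_{ij}-p_{ij})/\sqrt d$ for $i\ne j$ and $X_{ii}=0$. Write
$z_1\ge z_2\ge\dots$ for the eigenvalues of~$B$. As in Ref.~\cite{NN12}, we
measure the information in a unit eigenvector $v$ by its squared overlap with
the groups, $\alpha^2=|S^Tv|^2$.

\medskip\noindent\textbf{Theorem.} \textit{There is a function $\mu_c(d)$,
defined by Eq.~\eqref{eq:crit} below, that satisfies}
\begin{equation}
\mu_c^2=d+1+O(1/d)
\label{eq:muc}
\end{equation}
\textit{and has the following property. Fix $q\ge2$, $b>1/(\ln4-1)$ and
$\theta_+\ge2$, and then any sufficiently small $a>0$. Suppose that $n$ is
large, $b\ln n\le d\le n^a$ and $0\le\theta\le\theta_+$. Then the following
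hold with probability at least $1-n^{-4a}$.}

\textit{(i) If $\mu\ge(1+n^{-a})\mu_c$, then
$z_{q-1}-z_q\ge c\sqrt d\,(1-\mu_c/\mu)^2$ for a constant $c>0$, and each of
the leading $q-1$ eigenpairs has}
\begin{equation}
z=\mu+{d+1\over\mu}+O(d^{-3/2}),\qquad
\alpha^2=\Bigl(1-{\mu_c^2\over\mu^2}\Bigr)\bigl[1+O(d^{-1/2})\bigr].
\label{eq:above}
\end{equation}

\textit{(ii) If $\mu\le(1-n^{-a})\mu_c$, then $z_1-z_q\le2\sqrt d\,n^{-4a}$,
and each of the leading $q$ eigenpairs has}
\begin{equation}
z=2\sqrt{d+1}+O(d^{-3/2}),\qquad \alpha^2=O(n^{-3a}).
\label{eq:below}
\end{equation}

The lower limit on $d$ is sharp. For $\mu=0$ and $d=b\ln n$ with
$b<1/(\ln4-1)$, vertices of high degree create eigenvalues beyond
$(2+c)\sqrt d$~\cite{ADK21,TY21}, so that (ii) fails.

We condition on the groups, and use only that each has $n/q+O(n^{2/3})$
members; groups of exactly equal size are thus covered too. Angle brackets
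denote averages over vertices, $\av{f}=n^{-1}\sum_if_i$. The letters $C$ and
$c$ denote positive constants. We call a random quantity $U$
\emph{negligible}, and write $U\simeq0$, if there is a $c>0$
\emph{independent of~$a$} such that, for all small $a$ and large $n$,
$|U|\le n^{-c}$ with probability at least $1-n^{-c}$. A negligible quantity
remains negligible when multiplied by $n^{O(a)}$, and in particular by any
fixed power of~$d$.

We begin with the deterministic problem that defines~$\mu_c$. It is the
cavity equation for a Poisson tree~\cite{AAT73,BL10}, written in terms of the
mean $\xi$ of its denominator instead of the spectral parameter. In this form
it remains stable at the band edge. Fix a smooth function
$\gamma:\mathbb R\to[0,4]$ with bounded derivatives and $\gamma(t)=1/t$ for
$t\ge\frac12$. We seek a law $\rho=\rho_\xi$ on $[0,4]$ such that
\begin{equation}
\gamma(\xi-Y)\sim\rho,\qquad Y={1\over d}\sum_{i=1}^Ng_i-\rho(g),
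\label{eq:cavity}
\end{equation}
where $N$ is Poisson with mean $d$, the $g_i$ are independent samples
from~$\rho$, and $\rho(f)=\int f\,d\rho$. Two laws at Wasserstein distance
$W_2$ give variables $Y$ that can be coupled within $W_2/\sqrt d$ in~$L^2$.
For large $d$ the equation is therefore a contraction and has a unique
solution. The effect of one extra neighbor is described by the operator
\begin{equation}
(\D F)(g)=\E\bigl[F(\gamma(\xi-Y-g/d))-F(\gamma(\xi-Y))\bigr],
\end{equation}
which has norm $O(1/d)$ on the Lipschitz functions, and on the $C^2$
functions, of any fixed interval $[0,\kappa]$ with $\kappa\ge4$. Letting $g$
also denote multiplication by~$g$, define
\begin{equation}
M(\xi)=\rho(g),\qquad
P(\xi,\theta)=\sum_{r\ge0}\theta^r\rho\bigl((g\D)^rg\bigr),\qquad
Q(\xi)=\sum_{r\ge0}\rho\bigl((g^2\D)^rg^2\bigr).
\label{eq:MPQ}
\end{equation}
We have $\E Y=0$ and $\E Y^2=\rho(g^2)/d$, while $\E Y^3$ and $\E Y^4$ are
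$O(d^{-2})$. Taylor expansion gives
$\rho(g^2)=\xi^{-2}+3/(d\xi^6)+O(d^{-2})$ and
$\D(g^j)=jg/(d\xi^{j+1})+O(d^{-2})$. Hence, for bounded $\xi\ge\frac34$ and
bounded $\theta$, up to errors $O(d^{-2})$,
\begin{equation}
M={1\over\xi}+{1\over d\xi^5},\qquad
P={1\over\xi}+{1\over d\xi^5}+{\theta\over d\xi^4},\qquad
Q={1\over\xi^2}+{5\over d\xi^6}.
\label{eq:expand}
\end{equation}

We also need that $M-1/\xi$, $P-1/\xi$ and $Q-1/\xi^2$ are Lipschitz in
$(\xi,\theta)$ with constant $O(d^{-1/2})$. The contraction gives
$W_2(\rho_\xi,\rho_{\xi'})\le C|\xi-\xi'|$, so the corresponding $Y$ and $Y'$
can be coupled within $C|\xi-\xi'|/\sqrt d$. Together with
$\E|Y|=O(d^{-1/2})$, this deals with $M$ and the terms $r=0$. The other terms
follow by telescoping, since $\D_\xi-\D_{\xi'}$ has norm $O(|\xi-\xi'|/d)$
from $C^2$ to the Lipschitz functions. In particular $P$ and $Q$ are strictly
decreasing in~$\xi$, and $\theta P$ is strictly increasing in~$\theta$. We can
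now define
\begin{equation}
Q(\xi_c)=1,\qquad \theta_cP(\xi_c,\theta_c)=1,\qquad \mu_c=\theta_c\sqrt d.
\label{eq:crit}
\end{equation}
Equation~\eqref{eq:expand} gives $\xi_c=1+5/(2d)+O(d^{-2})$ and
$\theta_c=1+1/(2d)+O(d^{-2})$, which is Eq.~\eqref{eq:muc}.

Next we turn to the random matrix~$X$, with eigenvalues
$\lambda_1\ge\lambda_2\ge\dots$. For real $x>\lambda_1$ the resolvent
$G=(x-X)^{-1}$ is positive definite. Put
\begin{equation}
g_i=G_{ii},\qquad k_i=(G^2)_{ii},\qquad m=\av{g},\qquad \xi=x-m,
\qquad\text{so that}\quad {d\xi\over dx}=1+\av{k}.
\label{eq:defs}
\end{equation}
As $x$ increases from $\lambda_1$, $\av k$ decreases from infinity to zero.
Let $x_T$ be the point at which $\av k=T$. There we have
\begin{equation}
0<x_T-\lambda_1\le T^{-1/2},\qquad \|G\|\le\sqrt{nT}.
\label{eq:barrier}
\end{equation}
The use of such a point is borrowed from the barrier method of
Ref.~\cite{BSS12}. It lies above every eigenvalue by construction, so once it
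has been located no separate argument is needed to exclude stray eigenvalues.
Let $T_-=\frac12(\theta_++1)^{-2}$. Our goal is to show that at $x=x_T$, for
each deterministic $T\in[T_-,n^{8a}]$,
\begin{equation}
m\simeq M(\xi),\qquad Q(\xi)\simeq{T\over1+T},\qquad
S^TGS\simeq P(\xi,\theta)\,I.
\label{eq:goal}
\end{equation}
We do this in three stages: rough bounds on $G$, a cavity equation for the
finite network, and the solution of that equation.

All three stages rest on removing a vertex~$o$. Let $h=(X_{oi})_{i\ne o}$,
and use a hat for the resolvent of the remaining minor at the same~$x$. The
Schur complement formulas are
\begin{equation}
{1\over g_o}=x-h^T\hat Gh,\qquad G_{io}=g_o(\hat Gh)_i,\qquad
G_{ij}=\hat G_{ij}+{G_{io}G_{oj}\over g_o},\qquad
k_o=g_o^2\bigl(1+|\hat Gh|^2\bigr).
\label{eq:schur}
\end{equation}
They give $g_o\ge1/x$ and $\hat g_i\le g_i$. By interlacing,
$\Tr\hat G^2\le\Tr G^2$.

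The first stage uses two events, each of probability at least $1-n^{-c}$. By
the Chernoff bound, all degrees are at most $(2-c_0)d$ for some
$c_0\in(0,1)$. This is where we use $b>1/(\ln4-1)$. Also $\|X\|\le C_0$ for a
constant~$C_0$. Indeed, a symmetric matrix with independent centered entries
bounded by $\sigma_*$, and with row variances summing to at most $\sigma^2$,
has norm at most $C\sigma+t$ except with probability
$ne^{-t^2/C\sigma_*^2}$~\cite{BvH16}. Set $T_0=n^{9a}$,
$x_+=C_0+T_-^{-1/2}$ and $\kappa=4/c_0$. We claim that, with probability at
least $1-n^{-c}$, throughout $x_{T_0}\le x\le x_+$ and for all~$i$,
\begin{equation}
g_i\le\kappa,\qquad k_i\le n^{13a},\qquad \xi\ge1-o(1).
\label{eq:rough}
\end{equation}
The argument is a continuity argument of the kind used for critical random
graphs in Ref.~\cite{ADK21b}.

Take a grid of spacing $n^{-5}$ in $[0,x_+]$. Fix a grid point $x$ and a
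vertex $o$, and condition on the minor. Suppose that $\hat G$ is positive
definite, with $\Tr\hat G^2\le nT_0$ and all $\hat k_i\le Cn^{13a}$. Each
vertex is a neighbor of $o$ independently, with probability at most $2d/n$.
For a large constant $K=K(a)$ and any fixed $\delta>0$, each of the following
statements fails with probability $O(n^{-8})$.
\begin{enumerate}
\item Fewer than $K$ neighbors have $\hat k_i>n^{11a}$. There are at most
$n^{1-2a}$ such vertices, so the failure probability is at most
$(2n^{-a})^K$.
\item At most $2K^2$ pairs of distinct neighbors have
$|\hat G_{ij}|>n^{-1/4}$. Each vertex lies in at most $n^{1/2+O(a)}$ such
pairs. The expected number of matchings or stars formed by $K$ such pairs of
neighbors is therefore $O(dn^{-K/4})$, and a graph with neither has at most
$2K^2$ edges.
\item If the set $J=\{i:|\hat g_i-\hat m|>\delta\}$ has at most $n/\sqrt d$
elements, then it contains at most $\delta d$ neighbors. The failure
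probability is at most $(2e/\delta\sqrt d)^{\delta d}$, and $d\ge\ln n$.
\end{enumerate}
By a union bound we may assume these statements for all $o$ and all grid
points at which the minor meets the stated conditions.

The first two bounds in Eq.~\eqref{eq:rough} hold at~$x_+$, and $g_i$ and
$k_i$ change by $O(n^{-2})$ between adjacent grid points above~$x_{T_0}$. It
is thus enough to assume these two bounds on $[x,x_+]$, for a grid point
$x\ge x_{T_0}$, and to improve them at $x$ by a factor of two. The minors
meet the conditions above, because
$\hat Ge_i=Ge_i-(G_{io}/g_o)Ge_o$ and
$(G_{io}/g_o)^2\le g_i/g_o\le\kappa x_+$. Statement~1 gives
\begin{equation}
|\hat Gh|\le{1\over\sqrt d}\Bigl[CKn^{13a/2}+2dn^{11a/2}
+\|\hat G\|{2d\over\sqrt n}\Bigr]=o(n^{13a/2}),
\end{equation}
which improves the bound on~$k_o$.

In $h^T\hat Gh$ and $(\hat Gh)_i$, the terms that involve the centering
$p_{oj}$ are at most $n^{-1/2+O(a)}$. Statement~2 and
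$|\hat G_{ij}|\le\kappa$ show that the off-diagonal entries of $\hat G$
between neighbors have total absolute value $O(1)$. Hence
$G_{io}=O(d^{-1/2})$ for every neighbor $i\sim o$, and
\begin{equation}
{1\over g_o}=x-{1\over d}\sum_{i\sim o}\hat g_i+O(1/d)
=x-{(Ag)_o\over d}+O(1/d).
\label{eq:vertex}
\end{equation}
Since $\|X\|\le C_0$, the vector $Ag/d$ differs from the constant $m$ by
$O(1/d)$ in mean square. So $1/g_o$ differs from $\xi$ by $O(1/d)$ in mean
square. It follows that $\xi$ is bounded away from zero, that
$\av{(g-m)^2}=O(1/d)$, and that $x=\xi+1/\xi+o(1)$.

The last relation holds on all of $[x,x_+]$, where $\xi$ is increasing and
ends above~$1$. As $\xi+1/\xi$ has a strict minimum at $\xi=1$, this forces
$\xi\ge1-o(1)$. Furthermore $\sum_{i\ne o}|g_i-\hat g_i|\le k_o/g_o\le
n^{O(a)}$, so $|J|=O(n/d)$ and statement~3 applies. With the degree bound,
Eq.~\eqref{eq:vertex} now gives
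\begin{equation}
{1\over g_o}\ge\xi+{1\over\xi}-{2-c_0\over\xi}-(2+\kappa)\delta-o(1)
\ge{c_0\over2}
\end{equation}
when $\delta$ is small. Thus $g_o\le\kappa/2$, and Eq.~\eqref{eq:rough} is
proved.

In the second stage we fix $T\in[T_-,T_0]$ and work at $x=x_T$. Let $\zeta$
be either a vector of independent random signs or a column of $\sqrt n\,S$,
and put $w=G\zeta$. Assume that
\begin{equation}
\av{w^2}\le n^{O(a)}\quad\text{with probability at least }1-n^{-c}.
\label{eq:W}
\end{equation}
For each vertex $o$, let $N_1,\dots,N_n$ be fresh independent Poisson
variables with means $p_{oi}$, write $\E'$ for the average over them, and set
\begin{equation}
g'_o=\gamma\Bigl(x-{1\over d}\sum_iN_ig_i\Bigr),\qquad
V_o={1\over\sqrt d}\sum_i(N_i-p_{oi})w_i,\qquad
w'_o=g'_o\,(\zeta_o+V_o).
\label{eq:step}
\end{equation}
We claim that
\begin{equation}
\sup_f\Bigl|\av{f(s,\zeta,g,w)}-\av{\E'f(s,\zeta,g',w')}\Bigr|\simeq0,
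\label{eq:self}
\end{equation}
where $f$ ranges over functions bounded by~$1$ and $1$-Lipschitz in $(g,w)$.

Choose $o$ uniformly at random. The point $x_T$ depends on row~$o$, so we use
a tilde for quantities of the minor evaluated at its own point $\tilde x$,
defined by $\Tr\tilde G^2=nT$. These are independent of row~$o$. Interlacing
gives $t=x-\tilde x\ge0$. Using $\tilde G=\hat G(1-t\hat G)^{-1}$ and
Eqs.~\eqref{eq:schur} and~\eqref{eq:rough}, we find
\begin{equation}
2t\Tr\hat G^3\le nT-\Tr\hat G^2\le{2(G^3)_{oo}\over g_o}
\le n^{O(a)}\bigl(1+\|\hat G\|\bigr).
\end{equation}
The last step uses $(G^3)_{oo}\le\|G\|k_o$ and
$\|G\|\le\|\hat G\|+k_o/g_o$. Since
$\Tr\hat G^3\ge\max(\|\hat G\|^3,cn)$, it follows that
\begin{equation}
t\le n^{-2/3+O(a)},\qquad t\|\hat G\|\le n^{-1/6+O(a)}.
\label{eq:shift}
\end{equation}
Thus $\tilde G$ and $\hat G$ commute and their eigenvalues have ratios
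$\simeq1$. For $i\ne o$ we have $g_i-\hat g_i=G_{io}^2/g_o$ and
$w_i-(\hat G\zeta)_i=G_{io}w_o/g_o$. Also $w_o^2\le n^{1/4}$ outside a
negligible fraction of the vertices, by Eq.~\eqref{eq:W}. Therefore
\begin{equation}
x-\tilde x\simeq0,\qquad\av{(g-\tilde g)^2}\simeq0,\qquad
\av{(w-\tilde w)^2}\simeq0.
\label{eq:stable}
\end{equation}

Now consider the removed vertex. By Eq.~\eqref{eq:shift},
$h^T\hat Gh\simeq h^T\tilde Gh$. Given the minor, the off-diagonal part of
$h^T\tilde Gh$ has mean zero and variance at most $8T/n$. So
$1/g_o\simeq\tilde x-d^{-1}\sum_iA_{oi}\tilde g_i$. By Bernstein's inequality
and $\xi\ge1-o(1)$, this exceeds $\frac23$ except with probability
$e^{-cd}+n^{-c}$, so we may replace the reciprocal by~$\gamma$. Similarly
$w_o=g_o(\zeta_o+h^T\hat G\zeta)$, and
\begin{equation}
|h^T(\tilde G-\hat G)\zeta|\le t\,|\hat Gh|\,|\tilde w|\le n^{-1/6+O(a)}.
\end{equation}
Hence $(g_o,w_o)$ differs negligibly from the pair obtained from
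Eq.~\eqref{eq:step} by using the tilded data and putting $A_{oi}$ in place
of~$N_i$.

Fix $f$. Let $Z_o$ be its value on this pair minus the conditional mean of
that value given the minor. Let $Z$ be the difference inside the absolute
value in Eq.~\eqref{eq:self}, and let $\tilde Z$ be the same quantity
computed for the minor. All three are bounded by~$2$. The Bernoulli and
Poisson vectors are within $O(d^2/n)$ in total variation. Moreover $\E'f$
changes by at most $n^{O(a)}$ times the root-mean-square change in the data
$(x,g,w)$. Equation~\eqref{eq:stable} therefore gives
$Z\simeq n^{-1}\sum_oZ_o$ and $Z\simeq\tilde Z$. Consequently
\begin{equation}
\E Z^2=\E[ZZ_o]+O(n^{-c})=\E[\tilde ZZ_o]+O(n^{-c})=O(n^{-c}),
\end{equation}
since $Z_o$ has conditional mean zero and $\tilde Z$ is a function of the
minor.

To take the supremum over $f$, cut off at $|w|=n^{c'}$, which costs
$n^{-2c'+O(a)}$, and interpolate $f$ on a grid of spacing $n^{-c'}$. This
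leaves $n^{O(c')}$ fixed test functions, and a union bound proves
Eq.~\eqref{eq:self} when $c'$ is a small enough constant independent of~$a$.
The same cutoff extends Eq.~\eqref{eq:self} to functions linear in~$w$,
because $w$ and $w'$ have second moments at most $n^{O(a)}$. It extends it to
functions quadratic in $w$ when $\max_i|w_i|\le n^{O(a)}$, because the fourth
moments are then at most $n^{O(a)}$ as well.

For random signs, Hoeffding's inequality and Eq.~\eqref{eq:rough} give
$\max_i|w_i|\le n^{7a}$, except with probability $2ne^{-n^a/2}$ over~$\zeta$.
In this case Eq.~\eqref{eq:W} holds and both extensions are available.

The third stage starts with the law of the~$g_i$. Let $\Delta$ be the largest
$W_2$ distance between $\rho_\xi$ and the empirical law of the $g_i$ within
one group. The sum $d^{-1}\sum_iN_ig_i$ has mean
$m+(\mu/d)\,s_o\cdot\av{sg}$, which is $m+O(\Delta/\sqrt d)$ up to a
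negligible error. Its centered part is a compound Poisson sum of rate
$\simeq d$ whose jump law is a mixture of the empirical laws. So the argument
of $\gamma$ in Eq.~\eqref{eq:step} can be coupled to $\xi-Y$ within
$C\Delta/\sqrt d$ in $L^2$, again up to a negligible error. On a bounded
interval $W_2^2\le CW_1$, and Eq.~\eqref{eq:self} now shows that
$\Delta-C\Delta/\sqrt d$ is at most a negligible quantity. Thus
$\Delta\simeq0$. In particular $m\simeq M(\xi)$, which is the first relation
in Eq.~\eqref{eq:goal}.

Next come averages linear in~$w$. All relations in the rest of this stage are
uniform over functions $f(g)$ of bounded Lipschitz norm. Let $\chi$ be either
the constant vector $1$ or a column of $\sqrt n\,S$. These $q$ vectors are
orthonormal for $\av{\cdot}$ up to negligible errors. Put
$\nu_\chi(f)=\av{\chi f(g)w}$. For a function $\phi$ of the Poisson
variables, let $\nabla_i\phi$ be its increment when $N_i$ is raised by one.
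The identity $\E'[(N_i-p_{oi})\phi]=p_{oi}\E'\nabla_i\phi$ and
$\Delta\simeq0$ give, for Lipschitz~$F$,
\begin{equation}
\E'[F(g'_o)V_o]\simeq\sqrt d\,\av{w\,\D F(g)}
+\theta\,s_o\cdot\av{s\,w\,\D F(g)}.
\label{eq:first}
\end{equation}
Take $F=gf$, multiply by $\chi_o$, and average over~$o$.
Equation~\eqref{eq:self} becomes
\begin{equation}
\nu_\chi(f)\simeq\av{\chi\zeta}\rho(gf)
+\ell_\chi\,\nu_\chi\bigl(\D(gf)\bigr),
\end{equation}
where $\ell_\chi=\sqrt d$ for the constant vector and $\ell_\chi=\theta$
otherwise. In both cases the operator $\ell_\chi\D g$ has norm
$O(d^{-1/2})$, so we can invert:
\begin{equation}
\nu_\chi(f)\simeq\av{\chi\zeta}\,
\rho\bigl(g\,(1-\ell_\chi\D g)^{-1}f\bigr).
\label{eq:linear}
\end{equation}

When $\zeta$ consists of random signs, $\av{\chi\zeta}\simeq0$, so every
$\nu_\chi(f)$ is negligible. We use this to evaluate the quadratic average
$\nu(f)=\av{f(g)w^2}$. Take $F=g^2f$ and $\phi=F(g'_o)$. Two applications of
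the Poisson identity give
\begin{equation}
\E'[\phi V_o^2]={1\over d}\sum_ip_{oi}w_i^2\,\E'[\phi+\nabla_i\phi]
+{1\over d}\sum_{i,j}p_{oi}p_{oj}w_iw_j\,\E'\nabla_i\nabla_j\phi.
\end{equation}
For fixed $j$, $\E'\nabla_i\nabla_j\phi$ is a Lipschitz function of $g_i$, so
the sum over $i$ in the last term is a combination of the $\nu_\chi$. That
term is therefore negligible, and so is $\E'[\phi V_o]$ by
Eq.~\eqref{eq:first}. In the first term
$\E'[\phi+\nabla_i\phi]\simeq\rho(F)+\D F(g_i)$, and the part of $p_{oi}$
proportional to $s_o$ averages out over~$o$. Since $\zeta_o^2=1$,
Eq.~\eqref{eq:self} yields
\begin{equation}
\nu(f)\simeq[1+\nu(1)]\,\rho(g^2f)+\nu\bigl(\D(g^2f)\bigr).
\end{equation}
Inverting as before gives $\nu(1)\simeq[1+\nu(1)]\,Q(\xi)$. Now average
over~$\zeta$. The mean of $\nu(1)=|G\zeta|^2/n$ is exactly $T$, and the
exponential tail bound on $\max_i|w_i|$ keeps the averaged error negligible.
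This proves the second relation in Eq.~\eqref{eq:goal}, for every
$T\in[T_-,T_0]$.

For $T\le n^{8a}$, apply that relation at both $T$ and $2T$. It shows that
$\xi$ increases by at least $c/T$ between $x_{2T}$ and~$x_T$. On this
interval $d\xi/dx\le1+2T$, so $x_T-\lambda_1\ge x_T-x_{2T}\ge c/T^2$. In
other words,
\begin{equation}
\|G(x_T)\|\le CT^2
\label{eq:norm}
\end{equation}
with probability at least $1-n^{-c}$. Equation~\eqref{eq:W} thus holds also
when $\zeta$ is a column of $\sqrt n\,S$. Equation~\eqref{eq:linear} with
$f=1$ is then the third relation in Eq.~\eqref{eq:goal}.

We can now read off the spectrum of the modularity matrix, using
Eq.~\eqref{eq:goal} at a bounded number of values of~$T$. The shift $\cin/n$
in Eq.~\eqref{eq:H} is smaller than all our error terms. Write
$\Phi(x)=S^TG(x)S$. As usual for a perturbation of finite rank~\cite{BN11},
the number of eigenvalues of $H$ above $x>\lambda_1$ equals the number of
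eigenvalues of $\theta\Phi(x)$ above~$1$.

Suppose first that $\theta\le(1-n^{-a})\theta_c$, and take $T=n^{8a}$.
Equation~\eqref{eq:goal} gives $\xi=\xi_c+O(1/T)$, and hence
\begin{equation}
x_T=\xi_c+M(\xi_c)+O(1/T)=2+1/d+O(d^{-2}),\qquad
\theta\|\Phi(x_T)\|\le1-\tfrac13n^{-a}.
\end{equation}
So $H$ has no eigenvalue at or above~$x_T$. On the other hand, eigenvalues of
$X$ farther than $\sqrt{2/T}$ from $x_T$ contribute at most $nT/2$ to
$\Tr G^2=nT$. By Eq.~\eqref{eq:norm}, at least $cn/T^3>q$ eigenvalues are
therefore closer than this. Since $H-X$ is positive semidefinite, the top $q$
eigenvalues of $H$ also lie within $\sqrt2\,n^{-4a}$ of~$x_T$. If $y$ is one
of them, its eigenvector satisfies
\begin{equation}
\alpha^2\le(x_T-y)\,\bigl\|S^T(x_T-H)^{-1}S\bigr\|
=(x_T-y)\,\bigl\|\Phi(1-\theta\Phi)^{-1}\bigr\|=O(n^{-3a}).
\end{equation}
This proves part~(ii).

Suppose instead that $\theta\ge(1+n^{-a})\theta_c$, and define $\xi_\theta$
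by $\theta P(\xi_\theta,\theta)=1$. Equation~\eqref{eq:expand} and the
Lipschitz bounds that follow it give
\begin{equation}
\xi_\theta=\theta+{\theta^{-1}+\theta^{-3}\over d}+O(d^{-2}),\qquad
\beta:=\xi_\theta-\xi_c=(\theta-\theta_c)\bigl[1+O(d^{-1/2})\bigr],
\end{equation}
\begin{equation}
1-Q(\xi_\theta)=(1-\theta_c^2/\theta^2)\bigl[1+O(d^{-1/2})\bigr].
\label{eq:oneminusQ}
\end{equation}
For $\xi'\in[\xi_c+\beta/2,\theta_++1]$, let $x[\xi']$ denote the point $x_T$
with $T/(1+T)=Q(\xi')$. This $T$ lies between $T_-$ and $C/\beta=O(n^a)$, and
Eq.~\eqref{eq:goal} shows that $\xi\simeq\xi'$ there. Put $\eta=n^{-2a}$. At
$x[\xi_\theta-\eta]$ all eigenvalues of $\theta\Phi$ exceed~$1$, and at
$x[\xi_\theta+\eta]$ none does. So exactly $q-1$ eigenvalues of $H$ lie
between these points, and none lies above them. Each equals
\begin{equation}
y=\xi_\theta+M(\xi_\theta)+O(n^{-2a})
=\theta+{1+1/d\over\theta}+O(d^{-2}),
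\end{equation}
which is the first formula of Eq.~\eqref{eq:above}. The next eigenvalue is at
most $\lambda_1<x[\xi_\theta-\beta/2]$. Since $d\xi/dx\le C/\beta$ above this
point, the gap is at least $c\beta^2$, as claimed.

For the overlap, an eigenvector satisfies $v=\theta G(y)SS^Tv$. With the unit
vector $e=S^Tv/\alpha$, normalization gives
\begin{equation}
\alpha^{-2}=-\theta^2\,e^T\Phi'(y)\,e.
\end{equation}
The function $e^T\Phi(x)e$ is convex. Its derivative at $y$ therefore lies
between its difference quotients from $x[\xi_\theta-2\eta]$ to
$x[\xi_\theta-\eta]$ and from $x[\xi_\theta+\eta]$ to $x[\xi_\theta+2\eta]$.
On each of these intervals the function falls by
$\eta\,\theta^{-2}[1+O(d^{-1/2})]$, by Eq.~\eqref{eq:goal}. By
Eq.~\eqref{eq:defs} and the monotonicity of $\av k$, each interval has length
$\eta\,[1-Q(\xi_\theta)][1+O(\eta/\beta)]$, and $\eta/\beta=O(1/d)$.
Equation~\eqref{eq:oneminusQ} now gives the second formula of
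Eq.~\eqref{eq:above}. This completes the proof of the theorem.

It remains to ask whether the shift from $d$ to $d+1$ belongs to the problem
or only to the method. Known recovery results at fixed degree, or at a fixed
ratio $\mu^2/d>1$, do not decide this, since here $\mu^2/d\to1$. We therefore
give a near-critical version of the estimate by self-avoiding
walks~\cite{Massoulie14,MNS18,HS17}. Take $q=2$, so that the $s_i$ are
independent uniform signs, and average over them as well. Suppose that
$\epsilon=1-d/\mu^2\ge n^{-1/3}\ln n$. Let $L=\lceil2\ln n/\epsilon\rceil$
and
\begin{equation}
R=\sum_\pi\prod_{ij\in\pi}(A_{ij}-d/n),
\end{equation}
where $\pi$ runs over the $(1-o(1))n^{L-1}$ self-avoiding paths of length $L$
from vertex~1 to vertex~2 in the complete graph. Then
$\E[Rs_1s_2]=(1-o(1))\mu^L/n$.

Consider a pair of paths $\pi,\pi'$ with $j$ common edges. The product of the
signs $s_is_{i'}$ over the edges $ii'$ lying in just one path equals~$1$. The
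common edges form a forest, so their signs are independent and uniform. The
pair thus contributes at most
$(\mu/n)^{2L-2j}(d/n)^j=(\mu/n)^{2L}(n/\theta^2)^j$ to $\E R^2$.

Fix $\pi$ and let $\pi'\ne\pi$. The common edges form an initial segment and
a final segment, possibly empty, together with $r$ inner segments. Given its
length, each inner segment can be placed and oriented on the two paths in at
most $2L^2$ ways. There remain $L-1-j-r$ vertices of $\pi'$ to choose.
Summing over the lengths of the segments with
$\sum_{j\ge0}\theta^{-2j}=1/\epsilon$, and adding the term $\pi'=\pi$, we get
\begin{equation}
\E R^2\le{\mu^{2L}\over n^2}\biggl[{1\over\epsilon^2}\sum_{r\ge0}
\Bigl({2L^2\over n\epsilon}\Bigr)^r+n\theta^{-2L}\biggr]
=(1+o(1)){\mu^{2L}\over n^2\epsilon^2}.
\end{equation}
Let $s'$ be a sample from the posterior distribution of the groups. By the
Cauchy--Schwarz inequality,
\begin{equation}
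\E\av{ss'}^2\ge\E\bigl[\E(s_1s_2\,|\,A)^2\bigr]
\ge{(\E[Rs_1s_2])^2\over\E R^2}\ge(1-o(1))\,\epsilon^2.
\label{eq:bayes}
\end{equation}

Now let $\mu^2=d+\tau$ with $0<\tau<1$ fixed, and let
$b\ln n\le d\le n^{a/2}$. The posterior sample has mean squared overlap at
least $(1-o(1))\tau^2/d^2$. By part~(ii) of the theorem, the leading
eigenvector of the modularity matrix has mean squared overlap $O(n^{-3a})$.
At logarithmic degree the first quantity is at least of order $(\ln n)^{-2}$,
while the second is polynomially small in~$n$. In this sense the spectral
method is not optimal in the interval
\begin{equation}
2(\cin+\cout)<(\cin-\cout)^2<2(\cin+\cout)+4.
\end{equation}

Several questions remain. We have not optimized the exponent~$a$. By analogy
with dense random matrices we expect the spectral transition to have relative
width $n^{-1/3}$, in which case the shift would stay visible up to degrees of
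order $n^{1/3}$. We have measured success by the overlap $\alpha^2$ and have
not analyzed the rounding of eigenvectors to signs. Finally,
Eq.~\eqref{eq:bayes} makes no claim about running time, and it would be
interesting to know whether an efficient method, such as one based on the
nonbacktracking matrix~\cite{KMMNSZZ13}, attains it this close to the
Kesten--Stigum point.

\end{document}
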